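# Repurchasing Contracts without Resource Greediness: Characterization and Tight Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider buys back idle computing resources from clients whose unit valuation and idle capacity are both private. Deng, Zheng, Sheng and Qin characterized the incentive compatible (IC) and individually rational (IR) contracts that satisfy an additional *resource greedy* condition. We remove this condition. For the product of any compact set of valuations with any set of capacities, we characterize all deterministic IC and IR contracts and give their least payments in closed form. We then consider finitely many types and a penalty on the shortfall of expected supply. Maximizing the provider's gain over no trade admits a polynomial-time approximation scheme. Unless P = NP, it admits no fully polynomial one, even with two valuations. The resource greedy problem is NP-hard and does admit a fully polynomial scheme. With $K$ valuations and $L$ capacities, however, greediness loses a worst-case factor of exactly $\min\{K,L\}$. All contracts we compute are exactly IC and IR.

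**Keywords:** Resource repurchasing · Private capacity · Incentive compatibility · Approximation schemes

## 1 Introduction

Much of the computing capacity used for AI is leased, and tenants often reserve more than they use. A provider facing new demand can buy this idle capacity back. The provider knows neither how much a client can spare nor what a unit is worth to her, so it posts a menu of quantities and payments and lets her choose.

Deng, Zheng, Sheng and Qin [5] formalized this problem. Their main theorem characterizes the IC and IR contracts on a finite type space that are also *resource greedy*. This condition says that a client returns at least as much as any smaller client with the same valuation, and returns more only if the smaller client returns everything. They optimize over these contracts by a linear program when there is one capacity. With several capacities, they pass a relaxed nonconvex program to a numerical solver. That method has no proved running time, and with tolerance $\varepsilon$ it guarantees IC only up to an error $O(\sqrt\varepsilon)$.

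Resource greediness excludes familiar offers, such as a high price that is available only for a large lot. It also cannot simply be deleted from the characterization, because a client may then profit by misreporting both parameters at once.

Our first contribution is a characterization of all deterministic IC and IR contracts, for any product type space with a compact set of valuations (Theorem 1). It includes continuous types, which [5] leaves to future work. Our second contribution determines the approximability of the design problem for finite types (Theorems 2 and 3). As in the program of [5], the penalty is charged on expected supply. Ratios refer to the provider's gain over no trade, and the type distribution is arbitrary.

| Contracts | Algorithm (exactly IC and IR) | Hardness |
|---|---|---|
| Resource greedy, as in [5] | Fully polynomial-time approximation scheme (FPTAS) | NP-hard |
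| All IC and IR contracts | Polynomial-time approximation scheme (PTAS) | No FPTAS unless P = NP, even with two valuations |

## 2 Related Works

The closest work is [5], whose model we use. Two other lines of research are relevant.

*Screening with Private Capacities.* Iyengar and Kumar [10] and Malakhov and Vohra [13] derived optimal auctions for capacity-constrained agents under regularity assumptions, when capacities cannot be overstated. Blackorby and Szalay [2] showed that if one parameter cannot be exaggerated, it suffices to check misreports of one parameter at a time. Fiat et al. [7] solved the related FedEx problem for arbitrary priors using lotteries. In our model a client may take the item of a larger type whenever she can deliver its quantity, so her options depend on the contract itself. Che and Gale [4] studied the analogous constraint for a private budget. Devanur et al. [6] allowed misreports of a private demand in both directions and proved deterministic prices optimal under decreasing marginal revenue. Gan and Li [8] screened private feasible sets when preferences are known.

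*Implementability and Algorithms.* Our payment formula extends that of Myerson [14]. Rochet [16] characterized implementability by cyclic monotonicity, and Saks and Yu [18] showed that pairwise conditions suffice for finitely many outcomes on convex domains. Theorem 1(b) is a result of this kind for capacity constraints. The tariff in its proof is a deterministic relative of the representation of Bank and El Karoui [1]. Chawla et al. [3] gave a PTAS and proved strong NP-hardness for pricing ordered items. Their hardness uses nonlinear valuations, whereas ours comes from the supply target. Our recursion over nested sets follows the idea of Love's algorithm for nested production schedules [12]. We also use the standard techniques of guessing large items [17] and trimming lists of partial solutions [9, 15].

## 3 Preliminaries

### 3.1 The Repurchasing Problem

Each of $n$ clients has a private type $(v,c)\in\Gamma=V\times C$, where $v$ is her valuation per unit and $c$ is her idle capacity. Except in Theorem 1 and its two lemmas, $V$ and $C$ are finite, with elements
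$$0\le v_1<\dots<v_K,\qquad 0<c_1<\dots<c_L .$$
We put $c_0=0$. The *weight* $w_{k,l}\ge0$ is the expected number of clients of type $(v_k,c_l)$, and $W_{k,l}=\sum_{j\le k}w_{j,l}$. The provider earns $\alpha\ge0$ per recovered unit and pays a penalty $M\ge0$ per unit of shortfall below a target $D\ge0$. All inputs are rational.

### 3.2 Contract

A contract assigns to each type a quantity $x(v,c)\ge0$ and a payment $p(v,c)\ge0$. We write $u(v,c)=p(v,c)-vx(v,c)$, and $x_{k,l},p_{k,l}$ for the item of type $(v_k,c_l)$.

**Definition 1 (Admissible Contract).** A contract is *admissible* if every type $(v,c)$ satisfies:

- resource feasibility: $x(v,c)\le c$;
- IR: $u(v,c)\ge0$;
- IC: $u(v,c)\ge p(v',c')-vx(v',c')$ whenever $x(v',c')\le c$.

**Definition 2 (Greedy Contract).** An admissible contract is *greedy* if, for all $v$ and $c<c'$, we have $x(v,c)\le x(v,c')$, and strict inequality implies $x(v,c)=c$.

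Greedy contracts are the ones called "feasible" in [5].

### 3.3 Problem Formulation

Let $S=\sum w_{k,l}x_{k,l}$ be the expected supply and $P=\sum w_{k,l}p_{k,l}$ the expected payment. The program of [5, (8)–(9)] maximizes $\alpha S-P-M(D-S)^+$. Buying nothing yields $-MD$, so the *gain* of a contract is
$$G=h(S)-P,\qquad h(S)=\alpha S+M\min\{S,D\}.$$
With $\beta=\alpha+M$ and $\Pi_\mu=\mu S-P$, we have
$$G=\min\{\Pi_\beta,\ \Pi_\alpha+MD\}=\Pi_\beta-M(S-D)^+. \tag{1}$$
Let $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm gr}$ be the suprema of $G$ over admissible and greedy contracts, respectively.

## 4 Contract Design without Resource Greediness

### 4.1 Characterization of Admissible Contracts

For a set $Q\subseteq\mathbb R_+$ containing $0$, write $\lfloor q\rfloor_Q=\sup(Q\cap[0,q])$. Given an allocation $x$, let
$$Q(s)=\{0\}\cup\{x(v,c):(v,c)\in\Gamma,\ v\ge s\}.$$
A *reversal* is a pair of types with $v<v'$ and $x(v,c)<x(v',c')\le c$.

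**Theorem 1 (Admissible Contracts).** *Let $V,C\subseteq\mathbb R_+$ be nonempty, with $V$ compact and $\bar v=\max V$.*

*(a) A contract is admissible exactly when the following hold for all types:*

- *(A1) $x(v,c)\le c$;*
- *(A2) $(v'-v)\lfloor c\rfloor_{Q(v')}\le u(v,c)-u(v',c)\le(v'-v)\,x(v,c)$ for $v<v'$;*
- *(A3) $u(v,c)\ge u(v,c')$ whenever $x(v,c')\le c$;*
- *(A4) $u(\bar v,c)\ge0$.*

*(b) A resource feasible allocation belongs to an admissible contract exactly when it has no reversal.*

*(c) For such an allocation, the pointwise least admissible payments are*
$$p^*(v,c)=v\,x(v,c)+\int_v^{\bar v}\lfloor c\rfloor_{Q(s)}\,ds. \tag{2}$$

The proof uses two lemmas. The first constructs payments.

**Lemma 1 (Tariff).** *Let $(Q(s))_{0\le s\le\bar v}$ be any nonincreasing family of subsets of $\mathbb R_+$ containing $0$. Suppose that every type has $x(v,c)\in Q(v)\cap[0,c]$, and that $Q(s)$ misses $(x(v,c),c]$ for all $s>v$. Then (2) makes $x$ admissible.*

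*Proof.* Put $T(q)=\int_0^{\bar v}\lfloor q\rfloor_{Q(s)}\,ds$. For a type $(v,c)$ and any $q\in[0,c]$,
$$T(q)-vq=\int_0^v\big(\lfloor q\rfloor_{Q(s)}-q\big)ds+\int_v^{\bar v}\lfloor q\rfloor_{Q(s)}ds\le\int_v^{\bar v}\lfloor c\rfloor_{Q(s)}ds .$$
The hypotheses give equality at $q=x(v,c)$. Hence $p^*=T\circ x$, and every type receives a best quantity among those she can deliver, with nonnegative utility. ∎

**Lemma 2 (Necessary Rents).** *An admissible contract has no reversal, satisfies (A2), and has $p\ge p^*$.*

Appendix A proves Lemma 2.

*Proof of Theorem 1.* The two lemmas give (b), (c) and the necessity of (A2). The other three conditions are instances of Definition 1.

Conversely, assume (A1)–(A4). By (A2), both $u$ and $x$ are nonincreasing in $v$, so (A4) gives IR. Let $q=x(v',c')\le c$. IC requires $u(v,c)\ge u(v',c')+(v'-v)q$. If $v'\ge v$, then $q\le\lfloor c\rfloor_{Q(v')}$, and (A2) followed by (A3) gives
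$$u(v,c)\ge u(v',c)+(v'-v)q\ge u(v',c')+(v'-v)q .$$
If $v'<v$, then $x(v,c')\le q\le c$, and (A3) followed by (A2) gives
$$u(v,c)\ge u(v,c')\ge u(v',c')-(v-v')q.\qquad∎$$

For a greedy contract, $\lfloor c\rfloor_{Q(v')}=x(v',c)$ (see Proposition 1). Conditions (A1)–(A4) then become conditions (P1)–(P5) of [5, Theorem 1]. In general those five conditions do not suffice. Take $V=C=\{1,2\}$ and give the types $(1,1),(2,1),(1,2),(2,2)$ the items $(x,p)=(1,1),(0,0),(2,3),(1,2)$, respectively. Then (P1)–(P5) hold, but type $(1,1)$ prefers the item of type $(2,2)$.

For finite types, Theorem 1 has a combinatorial form.

**Definition 3 (Lot System).** A *lot system* consists of finite sets of *lots*
$$[0,c_L]\supseteq Q_1\supseteq\dots\supseteq Q_K\supseteq Q_{K+1}=\{0\}$$
and quantities $x_{k,l}\in Q_k\cap[r_{k+1,l},\,r_{k,l}]$, where $r_{k,l}=\lfloor c_l\rfloor_{Q_k}$. Its payments are
$$p_{k,l}=v_kx_{k,l}+\sum_{j=k+1}^K(v_j-v_{j-1})\,r_{j,l}. \tag{3}$$

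**Proposition 1.** *Every lot system is admissible. Every admissible contract has the allocation of a lot system that pays no type more. For a greedy contract, this system can be taken to satisfy*
$$x_{k,l}=r_{k,l}=\min\{y_k,c_l\},\qquad c_L\ge y_1\ge\dots\ge y_K\ge y_{K+1}=0, \tag{4}$$
*and every such $y$ gives a greedy contract.*

*Proof.* The first claim is Lemma 1 with $Q(s)=Q_k$ for the least $k$ such that $v_k\ge s$. The second is Theorem 1(b),(c) with $Q_k=Q(v_k)$.

For a greedy contract put $y_k=x_{k,L}$. Definition 2 gives $x_{k,l}=\min\{y_k,c_l\}$, and $y$ is nonincreasing by (A2). For any such $y$, a quantity $x_{j,m}\le c_l$ with $j\ge k$ is at most $\min\{y_k,c_l\}$. So there is no reversal, and $r=x$. ∎

We therefore optimize over lot systems. Summation by parts in (3) gives $S=\sum s_{k,l}$ and $P=\sum v_ks_{k,l}$, where
$$s_{k,l}=W_{k-1,l}(r_{k,l}-r_{k+1,l})+w_{k,l}(x_{k,l}-r_{k+1,l}). \tag{5}$$
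We say that the system *buys* the amount $\sum_ls_{k,l}$ at price $v_k$. Note that $0\le s_{k,l}\le W_{k,l}(r_{k,l}-r_{k+1,l})$, with equality on the right under (4).

The best gain from a single unit price with a quantity cap is the easily computed number
$$G_0=\max_k\ \max\Big\{h(s)-v_ks:\ 0\le s\le\textstyle\sum_lW_{k,l}c_l\Big\}.$$

**Proposition 2 (Cost of Greediness).** *We have $G_0\le\mathrm{OPT}_{\rm gr}\le\mathrm{OPT}\le\min\{KG_0,\ L\cdot\mathrm{OPT}_{\rm gr}\}$. For all $K$ and $L$, the supremum of $\mathrm{OPT}/\mathrm{OPT}_{\rm gr}$ is $\min\{K,L\}$.*

The proof is in Appendix B. In particular, IC does not imply greediness, contrary to one direction of [5, Lemma 1]. Theorem 1 of [5] assumes greediness and does not need that implication.

### 4.2 Near-Optimal Contract Design

Let $|I|$ denote the encoding length of the instance.

**Theorem 2 (Approximation Schemes).** *For finite types and $\varepsilon\in(0,1)$, one can compute:*

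*(a) a greedy contract with $G\ge(1-\varepsilon)\mathrm{OPT}_{\rm gr}$, in time polynomial in $|I|$ and $1/\varepsilon$;*

*(b) an admissible contract with $G\ge(1-\varepsilon)\mathrm{OPT}$, in time $(|I|/\varepsilon)^{O(1/\varepsilon)}$.*

We assume that $1/\varepsilon$ is an integer. It suffices to achieve the factor $(1-\varepsilon)^3$ and then rescale $\varepsilon$.

Setting $Q_k=\{0\}$ and $x_{k,l}=0$ for all $v_k\ge\beta$ raises no client's utility in (3). It also removes only trades with $(\mu-v_k)x_{k,l}\le0$ for $\mu\in\{\alpha,\beta\}$. By (1), it does not lower $G$, and it preserves greediness. We thus assume $v_K<\beta$, so that
$$\Pi_\beta=\sum_{k,l}(\beta-v_k)s_{k,l}\quad\text{is a sum of nonnegative terms.} \tag{6}$$
If no valuation remains, or if $G_0=0$, buying nothing is optimal. So we also assume $G_0>0$.

Both algorithms first restrict the lots to a finite set and then run a recursion over that set.

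**Lemma 3 (Discretization).** *In time polynomial in $|I|$ and $1/\varepsilon$, one can compute a finite set $Z\subseteq[0,c_L]$ containing $0$ with the following property. Some lot system with lots in $Z$ has gain at least $(1-\varepsilon)\mathrm{OPT}$, and some system of the form (4) with lots in $Z$ has gain at least $(1-\varepsilon)\mathrm{OPT}_{\rm gr}$.*

**Lemma 4 (Trimming).** *Consider an acyclic recursion in which each nonterminal state has a list of options. Each option buys a nonnegative rational amount at one of the prices $v_k<\beta$ and continues with at most two states. If the best solution has nonnegative gain, then a solution with at least $1-\varepsilon$ times that gain can be found in time polynomial in $|I|$, $1/\varepsilon$ and the encoding length of the recursion.*

These lemmas are proved in Appendices C and D.

**Scenario: greedy contracts.** Use states $(k,a)$, where $a\in Z$ stands for $y_{k+1}$. An option chooses $y\in Z$ with $y\ge a$, buys
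$$\sum_lW_{k,l}\big(\min\{y,c_l\}-\min\{a,c_l\}\big)$$
at price $v_k$, and continues with $(k-1,y)$. Start at $(K,0)$ and stop at $k=0$. By (4) and (5), Lemmas 3 and 4 prove Theorem 2(a).

**Scenario: all admissible contracts.** Type $(v_k,c_l)$ is now indifferent among all lots in $Q_k\cap[r_{k+1,l},r_{k,l}]$. The choice among them matters for meeting the target, and a recursion of polynomial size cannot store this whole set. We show that a short list of selection rules is enough.

A *ceiling rule* gives each type a function $\kappa_{k,l}$ on $Z\cap[0,c_l]$ with $a\le\kappa_{k,l}(a)\le c_l$. A lot system with lots in $Z$ *follows* the rule if
$$x_{k,l}=\lfloor\kappa_{k,l}(r_{k+1,l})\rfloor_{Q_k}\quad\text{for all }k,l .$$
Since $r_{k+1,l}\in Q_k$, this formula turns every nested family of subsets of $Z$ containing $0$ into a lot system.

**Lemma 5 (Few Rules Suffice).** *One can list $(|I|/\varepsilon)^{O(1/\varepsilon)}$ ceiling rules, within the same time bound, such that some system following a listed rule has at least $1-\varepsilon$ times the best gain of a system with lots in $Z$.*

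The proof is in Appendix E.

Fix a listed rule. Use states $(k,a,b,q)$ with $a\le q\le b$ and $a<b$, all in $Z\cup\{\infty\}$. Here $a$ and $b$ are consecutive in $Q_{k+1}\cup\{\infty\}$, and $q$ lies in $Q_k\cup\{\infty\}$. It remains to choose $Q_1,\dots,Q_k$ inside $[q,b)$. The state is terminal if $k=0$ or $q=b$.

Otherwise an option chooses the successor $q'\in(q,b]$ of $q$ in $Q_k\cup\{\infty\}$. It buys
$$(q-a)\Bigg(\sum_{l:\ q\le c_l<q'}W_{k-1,l}+\sum_{\substack{l:\ a\le c_l<b\\ q\le\kappa_{k,l}(a)<q'}}w_{k,l}\Bigg)$$
at price $v_k$, and continues with the two states $(k,a,b,q')$ and $(k-1,q,q',q)$.

Solutions starting from $(K,0,\infty,0)$ correspond bijectively to nested families. If $a\le c_l<b$, then $r_{k+1,l}=a$. For such $l$, we have $r_{k,l}=q$ exactly when $l$ occurs in the first sum, and $x_{k,l}=q$ exactly when it occurs in the second. The purchases therefore add up to (5). The solution with all $Q_k=\{0\}$ has gain $0$, so Lemma 4 applies.

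Run this recursion for every listed rule and keep the best system. Lemmas 3–5 give the factor $(1-\varepsilon)^3$, and Proposition 1 gives admissibility. This proves Theorem 2(b). ∎

### 4.3 Hardness of Contract Design

Unless P = NP, the first scheme cannot be replaced by an exact polynomial algorithm, and the second cannot be made fully polynomial.

**Theorem 3 (Hardness).** *(a) Computing $\mathrm{OPT}_{\rm gr}$ is NP-hard.*

*(b) Computing $\mathrm{OPT}$ is strongly NP-hard, even for $V=\{0,1\}$. Unless P = NP, maximizing the gain over admissible contracts has no FPTAS on these instances.*

Appendix F reduces Subset Sum to (a), and Appendix G reduces Vertex Cover to (b). Both problems are NP-complete [11]. In the second reduction, the rents of low-valuation clients force the offered lots to encode a set of vertices of a given size. The supply target can then be met only if every edge can select the lot of one of its endpoints.

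## 5 Conclusion

Without resource greediness, a resource feasible allocation is implementable exactly when it has no reversal, and nested sets of lots determine its least payments. For finite types, this structure gives a PTAS for the provider's gain, and no FPTAS exists unless P = NP. The greedy program of [5] has an FPTAS but may obtain only about a $1/\min\{K,L\}$ fraction of the optimum. Our algorithms charge the penalty on expected supply. We leave open the approximability of a penalty on realized supply, as well as algorithms for continuous type distributions.

## References

1. Bank, P., El Karoui, N.: A stochastic representation theorem with applications to optimization and obstacle problems. Ann. Probab. 32 (2004)
2. Blackorby, C., Szalay, D.: Multidimensional screening, affiliation, and full separation. Warwick Economic Research Paper 802 (2007)
3. Chawla, S., Rezvan, R., Teng, Y., Tzamos, C.: Pricing ordered items. STOC (2022). arXiv:2106.04704
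4. Che, Y.-K., Gale, I.: The optimal mechanism for selling to a budget-constrained buyer. J. Econ. Theory 92 (2000)
5. Deng, Z., Zheng, Y., Sheng, C., Qin, S.: Optimal repurchasing contract design for efficient utilization of computing resources. arXiv:2504.14823 (2025)
6. Devanur, N.R., Haghpanah, N., Psomas, C.-A.: Optimal multi-unit mechanisms with private demands. EC (2017). arXiv:1704.05027
7. Fiat, A., Goldner, K., Karlin, A.R., Koutsoupias, E.: The FedEx problem. EC (2016)
8. Gan, T., Li, Y.: Screening for choice sets. arXiv:2601.15580 (2026)
9. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM 22 (1975)
10. Iyengar, G., Kumar, A.: Optimal procurement mechanisms for divisible goods with capacitated suppliers. Rev. Econ. Design 12 (2008)
11. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations (1972)
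12. Love, S.F.: A facilities in series inventory model with nested schedules. Manag. Sci. 18 (1972)
13. Malakhov, A., Vohra, R.V.: An optimal auction for capacity constrained bidders: a network perspective. Econ. Theory 39 (2009)
14. Myerson, R.B.: Optimal auction design. Math. Oper. Res. 6 (1981)
15. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. FOCS (2000)
16. Rochet, J.-C.: A necessary and sufficient condition for rationalizability in a quasi-linear context. J. Math. Econ. 16 (1987)
17. Sahni, S.: Approximate algorithms for the 0/1 knapsack problem. J. ACM 22 (1975)
18. Saks, M., Yu, L.: Weak monotonicity suffices for truthfulness on convex domains. EC (2005)

## A Omitted Proof of Lemma 2

The two types of a reversal can deliver each other's quantities. Adding their IC constraints gives $(v'-v)(x(v,c)-x(v',c'))\ge0$, a contradiction.

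Let $v<v'$. The IC constraints between $(v,c)$ and $(v',c)$ give
$$(v'-v)\,x(v',c)\le u(v,c)-u(v',c)\le(v'-v)\,x(v,c).$$
For (A2), it remains to consider a quantity $q=x(v'',c'')$ with $v''\ge v'$ and $x(v',c)<q\le c$. As there is no reversal, $v''=v'$. Since $x(v',c)<q\le c''$, IC gives $u(v',c'')\ge u(v',c)$. Hence
$$u(v,c)\ge u(v',c'')+(v'-v)q\ge u(v',c)+(v'-v)q .$$
Taking the supremum over $q$ proves (A2).

Fix a type $(v,c)$ and $\delta>0$. The function $g(s)=\lfloor c\rfloor_{Q(s)}$ is nonincreasing, with values in $[0,c]$. Divide $[v,\bar v]$ into finitely many closed intervals of length at most $\delta$, and take the least and greatest point of $V$ in each interval that meets $V$. This gives points $v=t_0<\dots<t_m=\bar v$ of $V$.

Each step either has length at most $\delta$ or has no point of $V$ in its interior. In the second case $g=g(t_i)$ on $(t_{i-1},t_i]$. By (A2) and IR,
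$$u(v,c)\ge\sum_i(t_i-t_{i-1})g(t_i)\ge\int_v^{\bar v}g(s)\,ds-\delta c .$$
Letting $\delta\to0$ gives $p\ge p^*$. ∎

## B Omitted Proof of Proposition 2

Take (4) with $y_1=\dots=y_k=y$ and $y_j=0$ for $j>k$. This contract buys only at price $v_k$. As $y$ varies, the amount takes every value in $[0,\sum_lW_{k,l}c_l]$. So $G_0\le\mathrm{OPT}_{\rm gr}$.

Fix a lot system with amounts $s_{k,l}$. The function $h$ is concave with $h(0)=0$, hence subadditive. Grouping the amounts by $k$ gives $G\le KG_0$. Grouping them by $l$ gives
$$G\le\sum_l\Big[h\Big(\sum_ks_{k,l}\Big)-\sum_kv_ks_{k,l}\Big].$$

Each bracket is the gain of a greedy contract. To see this, fix $l$ and choose $y_K,\dots,y_1$ in turn, maintaining $y_k\le r_{k,l}$. As $y_k$ moves from $y_{k+1}$ to $r_{k,l}$, the total amount bought at price $v_k$ moves continuously from $0$ to at least $W_{k,l}(r_{k,l}-r_{k+1,l})\ge s_{k,l}$. Stop when it equals $s_{k,l}$. This proves $\mathrm{OPT}\le L\cdot\mathrm{OPT}_{\rm gr}$.

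For tightness, let $m=\min\{K,L\}$ and let $t\ge2$ be an integer. Set
$$\alpha=1,\quad M=0,\quad v_k=1-t^{-k},\quad c_l=1+l/t .$$
Let $w_{i,i}=t^i$ for $i\le m$, and let all other weights be zero. Take $Q_k=\{0\}\cup\{c_i:k\le i\le m\}$ and $x=r$. For $i\le m$, type $(v_i,c_i)$ returns $c_i$ with zero utility, so the gain is at least $m$.

A greedy system buys at most $(y_k-y_{k+1})\sum_{i\le k}t^i$ at price $v_k$. Its gain is thus at most $c_L\,t/(t-1)$, which tends to $1$ as $t\to\infty$. ∎

## C Omitted Proof of Lemma 3

Put
$$\eta=\min\Big\{\frac{\varepsilon G_0}{8n\beta},\ \frac12\min_l(c_l-c_{l-1})\Big\}.$$
Let $Z$ consist of $0$ and, for each $l$, the points $c_l$, $c_{l-1}+\eta$, and all points $c_{l-1}+\eta+\eta(1+\varepsilon/2)^i\le c_l$ with integer $i\ge0$. This set has polynomial encoding length.

Let $G^*$ stand for $\mathrm{OPT}$ or $\mathrm{OPT}_{\rm gr}$, so $G^*\ge G_0$. Take a lot system of the corresponding kind with gain at least $G^*-\varepsilon G_0/4$.

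Let $f$ be a nondecreasing map on $Q_1$ that fixes $0$ and keeps every positive lot in its band $(c_{l-1},c_l]$. Then $f(Q_k)$ and $f(x_{k,l})$ form a lot system, in which $r_{k,l}$ becomes $f(r_{k,l})$. So $S$ and $P$ are linear in the values of $f$, with nonnegative coefficients. By (3), changing each value by at most $\eta$ changes $G$ by at most $2n\beta\eta\le\varepsilon G_0/4$.

Let $F$ be the polytope of such maps that send the lots of each band $l$ into $[c_{l-1}+\eta,c_l]$. It is a product of simplices of the form $\{c_{l-1}+\eta\le f_1\le\dots\le f_m\le c_l\}$. In the greedy case, pass to the face on which $f$ fixes every capacity that is a lot. On this face $f(\min\{y_k,c_l\})=\min\{f(y_k),c_l\}$, so (4) is preserved. In both cases $F$ contains the map that is $q\mapsto\max\{q,c_{l-1}+\eta\}$ on band $l$. Hence $\max_FG\ge G^*-\varepsilon G_0/2$.

The gain is affine on each side of $S=D$. It therefore has a maximizer at a vertex of $F$, or at a point of an edge where $S=D$. At a vertex all lots lie in $Z$.

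Along an edge, one block of lots has a common value $c_{l-1}+\eta+\tau$, with $0\le\tau\le c_l-c_{l-1}-\eta$, and the other lots are fixed in $Z$. Let $\tau^*$ be the maximizer. On $[0,\tau^*]$ we have $S\le D$, so $G=\Pi_\beta$ is affine and, by (6), nonnegative there.

If $\tau^*<\eta$, moving to $\tau=0$ loses at most $\varepsilon G_0/4$. Otherwise $Z$ provides a value $\tau\in[\tau^*/(1+\varepsilon/2),\tau^*]$, which keeps at least the fraction $\tau/\tau^*\ge1-\varepsilon/2$ of the gain. In either case the total loss is at most $\varepsilon G^*$. ∎

## D Omitted Proof of Lemma 4

Let $d$ be the depth of the recursion and let $\rho=1+\varepsilon/d$. Both $\Pi_\alpha$ and $\Pi_\beta$ are additive over purchases.

Process the states upward from the terminal ones. At each state, combine every option with all retained solutions of its successor states. Group the results by the interval $[\rho^i,\rho^{i+1})$ containing $\Pi_\beta$, with a separate group for $\Pi_\beta=0$. In each group retain one solution with the largest $\Pi_\alpha$. Positive values of $\Pi_\beta$ have polynomially bounded logarithms in absolute value, so the number of groups is polynomial.

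Every purchase contributes nonnegatively to $\Pi_\beta$. By induction, each solution at a state of height $j$ is therefore matched by a retained one with $\Pi'_\alpha\ge\Pi_\alpha$ and $\Pi'_\beta\ge\rho^{-j}\Pi_\beta$. Since $\rho^{-d}\ge1-\varepsilon$, equation (1) gives $G'\ge(1-\varepsilon)G$ whenever $G\ge0$. ∎

## E Omitted Proof of Lemma 5

Take a best system with lots in $Z$, with gain $G\ge0$, and keep its sets $Q_k$ fixed. By (3), changing $x_{k,l}$ by $\Delta$ changes $\Pi_\mu$ by $(\mu-v_k)w_{k,l}\Delta$. By (1), we may assume $x_{k,l}=r_{k,l}$ whenever $v_k\le\alpha$ or $w_{k,l}=0$. These types get the ceiling $\kappa_{k,l}(a)=c_l$.

For each remaining type put
$$g_{k,l}=(\beta-v_k)w_{k,l}(x_{k,l}-r_{k+1,l}).$$
Let $t=1+1/\varepsilon$. Call the $t$ remaining types with the largest $g_{k,l}$ *large*, or all of them if there are fewer than $t$. Call the other remaining types *small*. A large type gets the ceiling $\kappa_{k,l}(a)=\max\{a,x_{k,l}\}$, which reproduces its quantity. If there are no small types, the system already follows this rule.

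Otherwise let $\tau$ be the least $g_{k,l}$ of a large type. We claim that $\tau\le\varepsilon G$, which is clear if $\tau=0$. If $\tau>0$, lower the quantity of that type to $r_{k+1,l}$. This decreases $\Pi_\beta$ by $\tau$ and strictly increases $\Pi_\alpha$. The gain cannot increase, so (1) forces $\Pi_\beta-\tau\le G$. By (5) and (6), $t\tau\le\Pi_\beta$. Hence $(t-1)\tau\le G$, as claimed.

For a small type define
$$\kappa^+_{k,l}(a)=\min\Big\{c_l,\ a+\frac{\tau}{(\beta-v_k)w_{k,l}}\Big\},\qquad x^+_{k,l}=\lfloor\kappa^+_{k,l}(r_{k+1,l})\rfloor_{Q_k}.$$
Since $g_{k,l}\le\tau$, we have $x_{k,l}\le x^+_{k,l}$.

Lower all small types to $r_{k+1,l}$. Then restore the original supply by raising them toward $x^+_{k,l}$, one at a time, in lexicographic order of $(k,l)$. This uses the lowest valuations first, so $\Pi_\beta$ is at least its original value. At most one type is only partly raised. Lower it back to $r_{k+1,l}$, which costs at most $\tau$ in $\Pi_\beta$.

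The result is a lot system with $S'\le S$ and $\Pi'_\beta\ge\Pi_\beta-\tau$. By (1), its gain is at least $G-\tau\ge(1-\varepsilon)G$. It follows the rule that uses $\kappa^+$ on an initial segment of the small types and $\kappa(a)=a$ on the rest.

This rule is determined by at most $t$ large types and their lots, by $\tau$, and by the length of the segment. There are at most $KL|Z|^2$ candidates for $\tau$. Listing all choices gives $(KL|Z|)^{O(t)}$ rules. ∎

## F Omitted Proof of Theorem 3(a)

Both reductions use $\alpha=1/2$ and $M=1$, for which
$$G=\Pi_1+\tfrac12D-\tfrac12|S-D|. \tag{7}$$
Their weights are polynomially bounded integers, realized by $n=\sum w_{k,l}$ identically distributed clients.

Take a Subset Sum instance with positive integers $d_2,\dots,d_K$ and target $d$. Put $L=2K-2$, $v_k=1-1/k$ and $i_k=2(K-k)$. For $k\ge2$ and $1\le l\le L$, let $\sigma_{k,l}=1$ if $l\le i_k$ or $l=i_k+2$, and let $\sigma_{k,l}=-1$ otherwise. Let $\sigma_{k,L+1}=0$. Define
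$$\phi_{1,l}=4K,\qquad\phi_{k,l}=\sigma_{k,l}-\sigma_{k,l+1}\ \ (k\ge2),\qquad W_{k,l}=k\sum_{j\le k}\phi_{j,l}.$$
The weights are positive, because $w_{1,l}=4K$ and, for $k\ge2$,
$$w_{k,l}=\sum_{j<k}\phi_{j,l}+k\phi_{k,l}\ge4K-2(k-2)-2k>0 .$$
For $k\ge2$, give the two bands $(c_{l-1},c_l]$ with $l\in\{i_k+1,i_k+2\}$ the common length
$$d_k\Big/\Big(\sum_{l>i_k}w_{k,l}+\sum_{l>i_k+1}w_{k,l}\Big).$$
This determines all capacities. Raising $y_k$ from $c_{i_k}$ to $c_{i_k+2}$ then adds exactly $d_k$ to $S$.

By (4) and (5), $\Pi_1=\sum_kf_k(y_k)$, where $f_k(y)=\sum_l\phi_{k,l}\min\{y,c_l\}$. On $[0,c_L]$, the function $f_1$ is maximized only at $c_L$. For $k\ge2$, the slope of $f_k$ on band $l$ is $\sigma_{k,l}$, so its maximizers are exactly $c_{i_k}$ and $c_{i_k+2}$. Every choice of maximizers is nonincreasing in $k$.

Let $S_0$ be the supply when $y_1=c_L$ and $y_k=c_{i_k}$ for $k\ge2$. Set $D=S_0+d$. The greedy optimum is attained, by compactness of the set of vectors $y$. By (7), it equals $\sum_k\max f_k+D/2$ exactly when some subset of the $d_k$ sums to $d$. ∎

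## G Omitted Proof of Theorem 3(b)

Take a graph with vertices $0,\dots,N-1$, where $N\ge2$, and an edge set $E$ with $|E|\le N^2$. We ask for a vertex cover of size $\nu$, where $1\le\nu\le N$. By adding a vertex and increasing $\nu$ by one, we may assume that vertex $0$ carries a loop, so it lies in every cover.

**Step 1: Encode covering by a congruence.** Let $B$ be the least power of two with $B\ge8N^{10}$. For a vertex $j$ and $\xi\in\{0,1\}$ put
$$z_{2j+\xi}=\xi+jB+j^2B^2+j^3B^3+j^4B^4,$$
and let $z_{2N}=z_{2N-1}+1$. Then $0=z_0<z_1<\dots<z_{2N}\le N^4B^4$, and $z_1=1$.

For an edge $e=\{j',j''\}$ write $f_e(j)=(j-j')^2(j-j'')^2=\sum_{d=0}^4f_{e,d}\,j^d$. Note that $\sum_d|f_{e,d}|\le N^4$. Define
$$\omega_e=B^5-B^4+\sum_{d=1}^4f_{e,d}B^{4-d}\in(0,B^5].$$
Expand $\omega_ez_{2j+\xi}$ in powers of $B$. The coefficient of $B^4$ is $f_e(j)-f_e(0)-\xi$, and the lower terms have total absolute value at most $N^8B^3$.

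Suppose that each edge $e$ selects a point $z_{2j_e+\xi_e}$. Put
$$Y=\sum_e\omega_ez_{2j_e+\xi_e},\qquad\Phi=\sum_e\big(f_e(j_e)+1-\xi_e\big),\qquad\Phi_0=\sum_e\big(f_e(0)+1\big).$$
Then $0\le Y\le B^{10}$ and $0\le\Phi,\Phi_0\le N^6$. Moreover, $\Phi=0$ exactly when every edge selects $z_{2j+1}$ for one of its endpoints $j$. With $Y_0=B^{11}/2-B^4\Phi_0+B^4/4$, the expansion gives
$$Y_0-Y\equiv\zeta-B^4\Phi\pmod{B^5}\quad\text{for some }\zeta\in[B^4/8,\,3B^4/8].$$

The *filler weights* are the powers of two below $B^4/2$, together with $B^5$ times the powers of two below $B^6$. Their subset sums are the numbers $i+B^5i'$ with $0\le i<B^4/2$ and $0\le i'<B^6$. Since $0\le Y_0-Y<B^{11}$, we obtain two facts.

- (F1) If $\Phi=0$, then $Y_0-Y$ is a subset sum of the filler weights.
- (F2) If $\Phi>0$, then the residue of $Y_0-Y$ modulo $B^5$ exceeds $B^4$, so no such subset sum is congruent to it.

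**Step 2: Build the instance.** Let $V=\{0,1\}$, $\eta=B^{-15}$ and $H=B^{13}$. The types of positive weight are listed below. The capacities in the last two rows are distinct multiples of $1/B$.

| Types | Valuation | Capacity | Weight |
|---|---|---|---|
| One for each $0\le i<2N$ | $0$ | $z_{i+1}-\eta$ | $1$ |
| An *anchor* for each $1\le i<2N$ | $1$ | $z_i$ | $H$ |
| One for each edge $e$ | $1$ | in $(z_{2N-1},z_{2N-1}+\frac12)$ | $\omega_e$ |
| One for each filler weight | $1$ | in $(1,\frac32)$ | that weight |

All sums over $i$ below run from $0$ to $2N-1$. Set
$$A=\sum_iz_i-(N-\nu),\qquad R=\sum_i(z_{i+1}-\eta),\qquad D=R+HA+Y_0 .$$
We have $0\le A\le B^5$. All numerators and denominators in the instance are polynomially bounded in $N$.

In any lot system we may let the valuation-$0$ types return their full capacities. This enlarges only $Q_1$, changes no payment, and does not lower $G$. Write $Q=Q_2$. Each valuation-$1$ type may be assigned any lot of $Q$ that it can deliver. Let $S'$ be the supply of these types, and put
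$$a_i=\lfloor z_i\rfloor_Q,\qquad b_i=\lfloor z_{i+1}-\eta\rfloor_Q\ge a_i .$$
By (3) and (7), $G=R+D/2-\Lambda$, where
$$\Lambda=\sum_ib_i+\tfrac12\,|S'-HA-Y_0| .$$

**Step 3: A cover gives $\Lambda=A$.** Let $J$ be a cover of size $\nu$. Let $Q$ consist of all points $z_{2j}$ and the points $z_{2j+1}$ with $j\in J$. Then $b_i=a_i$ and $\sum_ia_i=A$.

Assign $a_i$ to anchor $i$. Assign to each edge the lot $z_{2j+1}$ of an endpoint $j\in J$. Since $0\in J$, both $0$ and $1$ are lots. By (F1), the filler types can supply exactly $Y_0-Y$. Hence $S'=HA+Y_0$ and $\Lambda=A$.

**Step 4: $\Lambda\le A+\eta$ gives a cover.** The assumption implies $S'\ge HA+Y_0-2(A+\eta)\ge HA$. The anchors supply at most $H\sum_ia_i$, and the edge and filler types together supply at most $2B^{11}$. Therefore
$$A-2B^{-2}\le\sum_ia_i\le\sum_ib_i\le A+\eta .$$
In particular, $b_i\le a_i+3B^{-2}\le z_i+3B^{-2}$ for every $i$.

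Each $q\in Q$ lies in exactly one interval $(z_i-\eta,\,z_{i+1}-\eta]$. Define $\hat q=z_i$. Since $q\le b_i$, we have $|q-\hat q|\le3B^{-2}$. The integer $\sum_i\hat b_i$ is thus within $(6N+2)B^{-2}<1$ of $A$, so
$$\sum_i\hat b_i=A. \tag{8}$$

This sharpens the estimates. The $2N$ numbers $b_i-\hat b_i$ each exceed $-\eta$ and sum to at most $\eta$, so each is at most $2N\eta$. If $\hat q=z_i$, then $q\le b_i$ and $\hat b_i=z_i$. Hence $|q-\hat q|\le2N\eta$ for all $q\in Q$. Also $\sum_ib_i\ge A-2N\eta$, which gives
$$|S'-HA-Y_0|\le(4N+2)\eta .$$

Replace each quantity $q$ of a valuation-$1$ type by $\hat q$. These types have total weight at most $2NH$, so their supply changes by at most $4N^2B^{-2}$. The new supply is an integer at distance less than $1$ from the integer $HA+Y_0$, so the two are equal. Every filler type now has quantity $0$ or $1$, and $B^5$ divides $H$. By (F2), the points now selected by the edges have $\Phi=0$. With $\hat Q=\{\hat q:q\in Q\}$, it follows that
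$$J=\{j:z_{2j+1}\in\hat Q\}$$
is a vertex cover.

Finally, $\hat b_i=\lfloor z_i\rfloor_{\hat Q}$, so (8) says that $\sum_i(z_i-\lfloor z_i\rfloor_{\hat Q})=N-\nu$. A point $z_{2j}$ missing from $\hat Q$ would contribute at least $B-1>N$ to this sum, so none is missing. Each missing point $z_{2j+1}$ then contributes exactly $1$. Hence $|J|=\nu$.

**Step 5: Conclude.** Let $\Theta=R+D/2-A>0$. If a cover of size $\nu$ exists, then $\mathrm{OPT}\ge\Theta$. Otherwise $\mathrm{OPT}\le\Theta-\eta$, by Step 4 and Proposition 1. This proves strong NP-hardness. An FPTAS run with $\varepsilon=\eta/(R+D)$, whose inverse is polynomial in $N$, would distinguish the two cases in polynomial time. ∎
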